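# Universal Adaptive Filtering with Gaussian Inputs: Unknown Ergodic Outliers, Unknown Dynamics, and the Limits of Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a long adaptive filter loses by knowing neither the statistics of the outliers nor the dynamics of the system. The inputs are IID standard Gaussian, the filter length $L$ tends to infinity, and time is proportional to $L$. The noise is a piecewise stationary ergodic outlier process plus white Gaussian noise of variance $s\ge0$. The system follows a piecewise Hölder trajectory with a limiting Gram kernel. A single filter, with no problem-dependent parameter and $O(L\ln\ln L)$ operations per sample, is shown to stay asymptotically on or below an explicit learning curve. The outliers need no moment, density, symmetry, or mixing condition. Conversely, suppose that the taps are IID Gaussian processes, that $s>0$, and that the outliers have a logarithmic moment. Then no filter with $o(L^2)$ bits of memory gets below that curve, even if it knows every law involved and has unlimited computation. The converse may exclude countably many values of $s$, and excludes none for IID outliers. Under these conditions, prior statistical knowledge has no asymptotic value for a filter with subquadratic memory.

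## I. Introduction

### A. Motivation: Adaptive filters without prior knowledge

Consider the streaming model

$$y_n=\langle x_n,\theta_n^*\rangle+o_n, \tag{1}$$

where $\theta_n^*\in\mathbb R^L$ is an unknown, possibly moving system and $o_n$ contains outliers. A robust adaptive filter typically moves its estimate along $x_n$, by a step size times a nonlinear function of the current error. The right nonlinearity depends on the law of the outliers. The right step size depends also on the motion of the system. Neither is usually known.

Akiyama, Vu, and Slavakis [1] address this difficulty for the least-mean-$p$-power (LMP) filter [2]. They choose $p$ online by reinforcement learning (RL), with no training data and no knowledge of the outliers. Their tests use IID Gaussian inputs and include abrupt changes of both the system and the outlier law. Their analysis bounds the deviation in terms of a Q-function, but does not compare it with the best deviation possible.

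Two questions therefore remain. What is the best learning curve of any low-memory filter that is told all the statistics? Can one filter attain that curve when it is told nothing?

### B. Contributions

The results below concern IID Gaussian inputs and the limit $L\to\infty$ with $n/L$ fixed.

**(C1)** One filter (Algorithm 1) learns its error nonlinearity, its step size, and the way it combines past information. For *every* noise sequence and every bounded piecewise Hölder trajectory, each accepted update away from a change point nearly equals the projection of the true system onto the subspace built so far (Theorem 3).

**(C2)** For all piecewise stationary ergodic outliers, and all such trajectories with a limiting Gram kernel, the deviation of this filter is asymptotically at most an explicit curve (Theorem 4). Bursty, colored, and infinite-mean outliers are included. So are smooth drift, random walks, and abrupt changes.

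**(C3)** For Gaussian trajectories, a positive Gaussian noise floor, and outliers with a logarithmic moment, a converse holds for all filters with $o(L^2)$ bits (Theorem 6). It meets the upper bound outside a countable set of noise floors, which is empty for IID outliers (Corollary 7). In that setting, no rule for choosing $p$ within this memory asymptotically outperforms Algorithm 1.

The proofs are in the appendices.

## II. The Benchmark Learning Curve

### A. Notation and preliminaries

A *filter with $B$ bits* keeps a state in $\{0,1\}^B$. The new state is any measurable function of the old state, $(x_n,y_n)$, $n$, and an independent random seed. The estimate $\theta_n$ is any function of the state, $n$, and the seed. Computation is unrestricted. Performance is measured by

$$\mathrm{Dev}_L(t):=\|\theta^*_{\lfloor tL\rfloor}-\theta_{\lfloor tL\rfloor}\|^2 .$$

Fix $T>0$ and a partition of $(0,T]$ into finitely many right-closed intervals, called *regimes*. For a positive semidefinite kernel $K$ on $(0,T]$, let $\mathcal H$ be its reproducing kernel Hilbert space (RKHS), $K_t:=K(t,\cdot)$, and $\bar K:=\sup_tK(t,t)$.

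**Assumptions 1.** The regimes, $K$, $s$, and the outlier laws do not depend on $L$.

**(i)** The $x_n$ are IID $\mathcal N(0,I_L)$. Inputs, noise, and trajectory are mutually independent.

**(ii)** $o_n=u_n+\sqrt s\,\xi_n$, where $s\ge0$ and the $\xi_n$ are IID $\mathcal N(0,1)$. Each regime has its own stationary ergodic real process, and $u_n$ is read from the process of the regime containing $n/L$. These processes and $\xi$ are independent.

**(iii)** For some $C_0$ and $\chi\in(0,1]$, $\|K_t-K_{t'}\|_{\mathcal H}\le C_0|t-t'|^\chi$ within each regime. The trajectory, deterministic or random, satisfies

$$\max_{n,n'\le TL}\big|\langle\theta_n^*,\theta_{n'}^*\rangle-K(n/L,n'/L)\big|\to0$$

in probability. With probability tending to one, it also satisfies

$$\|\theta_n^*-\theta_{n'}^*\|\le2C_0|(n-n')/L|^\chi\quad\text{within each regime.} \tag{2}$$

Below, $h$, $\mathrm I$, and $W_2$ denote differential entropy, mutual information, and quadratic Wasserstein distance. Matrix norms without a subscript are spectral norms.

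### B. Prior art

For a known noise density, optimal error nonlinearities were derived within the class of stochastic-gradient filters in [3], [4]. The same variational idea appears for perceptrons in [5]. The filter of [6] fits a parametric nonlinearity online. Filters matched to known system dynamics are designed in [7]. These works optimize within prescribed families of recursions.

In fixed dimension, efficient estimation under an unknown IID noise density goes back to [8], [9]. Universal filtering in the sense of regret, as in [10], competes with linear filters chosen in hindsight. The benchmark here is the learning curve of all low-memory filters, when the number of samples is comparable to the dimension.

Sharan, Sidford, and Valiant [11] proved that, for sufficiently small $\varepsilon$, nearly noiseless regression with $L^2/4$ bits needs $\Omega(L\ln\ln(1/\varepsilon))$ samples for accuracy $\varepsilon$. The preprints [12], [13] prove $\Omega(L\ln(1/\varepsilon))$ for noiseless measurements and subquadratic memory. These are bounds up to constants for a static system. Theorem 6 gives the exact curve under dependent outliers and a moving system. It does not cover their noiseless setting.

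Several ingredients are borrowed. The algorithm uses score matching [14], applied to robust regression in [15], and James–Stein shrinkage [16] in the multivariate spirit of [17]. The converse measures a message by its Fisher information, as in [18]. It uses the entropy-increment argument of [19], the projection argument of [20], and the covariance identity in [21]. Posterior replicas are used for memory bounds in [13].

### C. A fixed-point mapping for the learning curve

For $e\in\mathbb R^{\mathbb Z}$, consider the Fourier features $\cos\langle\omega,e\rangle$ and $\sin\langle\omega,e\rangle$, where $\omega$ is rational and finitely supported. List them as $\phi_1,\phi_2,\dots$, with repetitions allowed. Choose the order so that the frequency of $\phi_j$ is supported in $[-j,j]$ and has $\ell_1$-norm and denominators at most $j$. Let $\partial_0$ denote differentiation in $e_0$.

Let $u$ be the outlier process of the regime of $t$, and let $e=u+\sqrt w\,\zeta$, with $\zeta$ independent standard white Gaussian noise. The *Fisher information rate* is

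$$\mathcal F_t(w):=\sup_{\varphi\in\operatorname{span}\{\phi_j\}}J_t(\varphi,w),\qquad J_t(\varphi,w):=\mathbb E\{2\partial_0\varphi(e)-\varphi(e)^2\}. \tag{3}$$

For a bounded measurable $\lambda\ge0$, define

$$\mathcal V_t[\lambda]:=\max_{c\in\mathcal H}\Big\{2c(t)-\|c\|_{\mathcal H}^2-\int_0^t\lambda c^2\Big\}. \tag{4}$$

This is the filtering error of a scalar Gaussian process with covariance $K$, observed in white noise of precision $\lambda$. The two quantities are coupled because the filter's own deviation acts as extra Gaussian noise on its errors. For $s>0$, this leads to the mapping

$$(\mathsf T_sv)(t):=\mathcal V_t[\lambda],\qquad\lambda(t'):=\mathcal F_{t'}(s+v(t')). \tag{5}$$

**Proposition 2 (The benchmark curve).**

**(i)** $\mathcal F_t$ is positive and nonincreasing on $[0,\infty)$. For $w>0$ it is right-continuous, and

$$\mathcal F_t(w)=w^{-1}\,\mathbb E\{\mathbb E\{\zeta_0\mid e\}^2\}\le1/w.$$

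**(ii)** For $s>0$, the iterates of $\mathsf T_s$ started from $K(t,t)$ decrease to its largest fixed point $v_s$. This function is uniformly continuous on each regime. It is nondecreasing and right-continuous in $s$.

**(iii)** Let $v_{s-}:=\lim_{s'\uparrow s}v_{s'}$. The set $\mathfrak N:=\{s>0:v_{s-}\ne v_s\}$ is countable. It is empty if every $\mathcal F_t$ is locally Lipschitz on $(0,\infty)$, and in particular if the outliers are IID within each regime.

*Proof:* See Appendix A.

Set $v_0:=\lim_{s\downarrow0}v_s$.

For a random walk, $K(t,t')=\kappa+q\min(t,t')$, the fixed-point equation becomes $\dot v=q-v^2\mathcal F_t(s+v)$ almost everywhere, with $v(0)=\kappa$. If $q=0$ and there is one regime, the curve reaches the level $v$ at time

$$t=\int_v^\kappa\frac{dw}{w^2\mathcal F(s+w)}\ \ge\ \ln\frac{\kappa}{v}. \tag{6}$$

## III. A Universal Robust Adaptive Filter

Let $\ell:=\lceil\ln L\rceil$, $D:=\lceil\ln\ell\rceil$, $m:=\lfloor L/\ell\rfloor$, and $\phi:=(\phi_1,\dots,\phi_D)^\top$. Block $b$ consists of the times $(b-1)m<n\le bm$.

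**Algorithm 1.** Start with $\hat\theta_1=0$ and $\mathcal Z_0=\{0\}$. For $b=1,2,\dots$:

1. Output $\hat\theta_b$ throughout block $b$. Form the errors $e_n=y_n-\langle x_n,\hat\theta_b\rangle$. Let $e^{(n)}=(e_{n+i})_{i\in\mathbb Z}$, with entries outside the block set to zero.

2. Accumulate over the block
$$\mathbf a=\frac1m\sum_n\partial_0\phi(e^{(n)}),\quad\mathbf C=\frac1m\sum_n\phi(e^{(n)})\phi(e^{(n)})^\top,\quad\mathbf G=\frac1m\sum_nx_n\phi(e^{(n)})^\top.$$

3. **Score matching:** Set $\mathbf q=(\mathbf C+I_D/D)^{-1}\mathbf a$ and $\alpha_b=\mathbf q^\top\mathbf a$.

4. If $\alpha_b<1/D$, *reject* the block. Set $\hat\theta_{b+1}=0$ and $\mathcal Z_b=\mathcal Z_{b-1}$.

5. **Shrinkage:** Otherwise *accept* the block, and set
$$z_b=\hat\theta_b+\frac{\mathbf G\mathbf q}{\alpha_b},\qquad\beta_b^2=\frac{L\,\mathbf q^\top\mathbf C\mathbf q}{m\alpha_b^2}.$$
With $z_b^\perp$ the component of $z_b$ orthogonal to $\mathcal Z_{b-1}$, set
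$$\hat\theta_{b+1}=z_b-\min\Big\{1,\frac{\beta_b^2}{\|z_b^\perp\|^2}\Big\}z_b^\perp,\qquad\mathcal Z_b=\mathcal Z_{b-1}+\mathbb Rz_b.$$
The subtracted term is zero if $z_b^\perp=0$.

### A. Role of the two steps

Step 3 maximizes a regularized empirical version of (3). The fitted nonlinearity $\mathbf q^\top\phi$ sees a window of errors, so it can exploit dependence among the outliers.

The vector $z_b$ turns out to be the current system plus isotropic noise of known squared length $\beta_b^2$. Such noise is almost orthogonal to the low-dimensional space $\mathcal Z_{b-1}$. Hence the coordinates of the system in that space can be read off, and only the new direction needs shrinking. This is why no model of the dynamics is required. A rejection does no lasting harm, because $\mathcal Z_b$ is kept.

### B. Complexity and finite precision

For fixed $T$, the filter uses $O(DL)$ operations per sample, amortized, and stores $O(\ell L)$ numbers.

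In the *finite-precision version*, stored numbers are rounded to multiples of $L^{-5}$ and clipped to $[-L,L]$. Buffered errors are first reduced modulo $2\pi D!$, a common period of the features. This version uses $O(L\ln^2L)$ bits. Theorems 3 and 4 hold for both versions.

## IV. Performance Analysis of Algorithm 1

The first result makes no statistical assumption on the noise. Let $P_{\mathcal Z}$ denote orthogonal projection onto $\mathcal Z$.

**Theorem 3 (Arbitrary noise sequences).** Let the inputs be IID $\mathcal N(0,I_L)$. Let $(o_n)$ be any deterministic sequence. Let the trajectory be deterministic, with $\|\theta_n^*\|^2\le\bar K+1$ and (2). For all large $L$, with probability at least $1-L^{-1/4}$, every accepted block $b$ lying inside a regime satisfies

$$\|\hat\theta_{b+1}-P_{\mathcal Z_b}\theta^*_{bm}\|\le CD^5\ell^{-\chi}=o(1).$$

Neither $C$ nor the threshold on $L$ depends on $(o_n)$.

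*Proof:* See Appendix B.

**Theorem 4 (Universal attainment).** Under Assumptions 1, for every $t$ in the interior of a regime and every $\varepsilon>0$, Algorithm 1 satisfies

$$\mathbb P\{\mathrm{Dev}_L(t)\le v_s(t)+\varepsilon\}\to1 .$$

*Proof:* See Appendix C.

A converse needs a random trajectory, since a filter could hard-wire a deterministic one.

**Assumptions 5.** Assumptions 1 hold, together with the following.

**(i)** $\theta_n^*=\vartheta(n/L)$, where the $L$ coordinates of $\vartheta$ are IID centered Gaussian processes with covariance $K/L$.

**(ii)** $s>0$, and $\mathbb E\ln(1+|u_n|)<\infty$ in every regime.

Given the Hölder condition on $K$, item (i) implies the two trajectory conditions of Assumptions 1(iii), by chi-square concentration and a union bound.

**Theorem 6 (Converse for informed filters).** Under Assumptions 5, consider any sequence of filters with $o(L^2)$ bits. They may depend on $K$, $s$, the regimes, and the outlier laws. For every $t\in(0,T]$ and $\varepsilon>0$,

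$$\mathbb P\{\mathrm{Dev}_L(t)\ge v_{s-}(t)-\varepsilon\}\to1 .$$

*Proof:* See Appendix D.

Together, Theorems 4 and 6 give the main conclusion.

**Corollary 7 (Prior knowledge is not needed).** Let Assumptions 5 hold with $s\notin\mathfrak N$, and let $t$ be interior to a regime. The deviation of the finite-precision Algorithm 1 converges in probability to $v_s(t)$. For every competing sequence of filters with $o(L^2)$ bits and every $\varepsilon>0$,

$$\mathbb P\{\mathrm{Dev}_L^{\text{Alg. 1}}(t)\le\mathrm{Dev}_L^{\text{competitor}}(t)+\varepsilon\}\to1 .$$

On this time scale, the RL scheme of [1] with fixed design parameters stores $O(L)$ numbers. Any implementation of it with $o(L)$ bits per number is therefore a competitor, whatever its policy and discount factor. The two kinds of change tested in [1] correspond to a block-constant $K$ and to two outlier regimes.

The memory restriction cannot be dropped. For a static system and $u=0$, least squares has limiting deviation $s/(t-1)$ when $t>1$. For small $s$ this is below $\kappa e^{-t}$, and hence below $v_s(t)$ by (6).

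## V. Conclusions

Under the conditions of Corollary 7, one filter of nearly linear complexity matches the best informed filter with subquadratic memory. It does so simultaneously for all the outlier laws and system dynamics considered. Outliers enter the optimal curve only through their Fisher information rate, and dynamics only through their RKHS.

The results are asymptotic. No convergence rate is claimed in Theorem 4, and no numerical tests are reported. The slow growth of $D$ was chosen for the proofs. Colored or delay-line inputs, outliers that depend on the inputs, and the converse at $s=0$ are not treated.

## References

[1] Y. Akiyama, M. Vu, and K. Slavakis, "Nonparametric Bellman mappings for reinforcement learning: Application to robust adaptive filtering," arXiv:2403.20020, 2024.

[2] S.-C. Pei and C.-C. Tseng, "Least mean p-power error criterion for adaptive FIR filter," *IEEE J. Sel. Areas Commun.*, 1994.

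[3] S. C. Douglas and T. H.-Y. Meng, "Stochastic gradient adaptation under general error criteria," *IEEE Trans. Signal Process.*, 1994.

[4] T. Y. Al-Naffouri and A. H. Sayed, "Adaptive filters with error nonlinearities: Mean-square analysis and optimum design," *EURASIP J. Appl. Signal Process.*, 2001.

[5] O. Kinouchi and N. Caticha, "Optimal generalization in perceptrons," *J. Phys. A*, 1992.

[6] S. Al-Sayed, A. M. Zoubir, and A. H. Sayed, "Robust adaptation in impulsive noise," *IEEE Trans. Signal Process.*, 2016.

[7] L. Lindbom, M. Sternad, and A. Ahlén, "Tracking of time-varying mobile radio channels, Part I: The Wiener LMS algorithm," *IEEE Trans. Commun.*, 2001.

[8] C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Ann. Statist.*, 1975.

[9] P. J. Bickel, "On adaptive estimation," *Ann. Statist.*, 1982.

[10] D. Garber and E. Hazan, "Universal MMSE filtering with logarithmic adaptive regret," arXiv:1111.1136, 2011.

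[11] V. Sharan, A. Sidford, and G. Valiant, "Memory-sample tradeoffs for linear regression with small error," *STOC*, 2019.

[12] OpenAI, "Memory and precision in noiseless Gaussian regression," preprint, github.com/openai/math, 2026.

[13] OpenAI, "Posterior replicas and conditional information in Gaussian regression," preprint, github.com/openai/math, 2026.

[14] A. Hyvärinen, "Estimation of non-normalized statistical models by score matching," *J. Mach. Learn. Res.*, 2005.

[15] O. Y. Feng, Y.-C. Kao, M. Xu, and R. J. Samworth, "Optimal convex M-estimation via score matching," arXiv preprint, 2024.

[16] W. James and C. Stein, "Estimation with quadratic loss," *Proc. Fourth Berkeley Symp.*, 1961.

[17] B. Efron and C. Morris, "Empirical Bayes on vector observations: An extension of Stein's method," *Biometrika*, 1972.

[18] L. P. Barnes, Y. Han, and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, 2020.

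[19] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact," *IEEE Trans. Inf. Theory*, 2019.

[20] P. Diaconis and D. Freedman, "Asymptotics of graphical projection pursuit," *Ann. Statist.*, 1984.

[21] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," arXiv:1811.11530, 2018.

[22] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, 2005.

[23] D. Guo, Y. Wu, S. Shamai, and S. Verdú, "Estimation in Gaussian noise: Properties of the minimum mean-square error," *IEEE Trans. Inf. Theory*, 2011.

[24] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

# Appendices

## Appendix A: Proof of Proposition 2

**(i)** For $w>0$, Gaussian integration by parts gives $\mathbb E\,\partial_0\varphi(e)=\mathbb E\{\zeta_0\varphi(e)\}/\sqrt w$. By uniqueness of Fourier transforms, the features span a dense subspace of $L^2$ of the law of $e$. This gives the formula.

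Gaussian smoothing preserves the span of the features. If $\tilde\varphi$ is $\varphi$ smoothed at variance $w'$, Jensen's inequality gives $J_t(\varphi,w+w')\le J_t(\tilde\varphi,w)$. Thus $\mathcal F_t$ is nonincreasing. It is also a supremum of continuous functions, so it is right-continuous. Positivity follows by taking a small multiple of $\sin(\omega e_0)$ with small $\omega>0$.

**(ii)** The maximizer $c$ in (4) satisfies

$$c=K_t-\int_0^t\lambda(t')c(t')K_{t'}\,dt',\qquad\mathcal V_t[\lambda]=c(t)=\|c\|_{\mathcal H}^2+\int_0^t\lambda c^2\le K(t,t). \tag{7}$$

In particular, $\sup|c|\le\bar K$. Inserting the maximizer of one problem into another gives

$$|\mathcal V_t[\lambda]-\mathcal V_t[\lambda']|\le\bar K^2\int_0^t|\lambda-\lambda'|, \tag{8}$$

$$|\mathcal V_t[\lambda]-\mathcal V_{t'}[\lambda]|\le C|t-t'|^\chi+\bar K^2\|\lambda\|_\infty|t-t'|\quad\text{within a regime.} \tag{9}$$

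The mapping $\mathsf T_s$ is monotone in $v$ and in $s$, and its values are at most $K(t,t)$. Its iterates therefore decrease and dominate every fixed point. Their limit is a fixed point by right-continuity of $\mathcal F_t$, dominated convergence, and (8). The same reasoning shows that $\lim_{s'\downarrow s}v_{s'}$ is a fixed point of $\mathsf T_s$, so it equals $v_s$. Uniform continuity follows from (9).

**(iii)** For each $t$ in a countable dense set, the monotone function $s\mapsto v_s(t)$ has countably many jumps. Outside their union, (9) gives $v_{s-}=v_s$ everywhere.

In the locally Lipschitz case, (8) and Gronwall's inequality give $\sup|v_s-v_{s'}|\le C|s-s'|$ for $s'$ near $s$. For IID outliers, $\mathcal F_t(w)=1/w-\mathrm{mmse}(u_0\mid e_0)/w^2$. This is smooth on $(0,\infty)$ for every law of $u_0$ [23]. ∎

## Appendix B: Proof of Theorem 3

Condition on everything before block $b$, and assume inductively that $\|\hat\theta_b\|\le D^6$. Write $d_n:=\theta_n^*-\hat\theta_b=\|d_n\|\hat d_n$ with $\hat d_n$ a unit vector, and let $g_n:=\langle x_n,\hat d_n\rangle$. Then

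$$e_n=o_n+\|d_n\|g_n. \tag{10}$$

With fresh standard Gaussians $g_n'$, put $x_n':=x_n+(g_n'-g_n)\hat d_n$. The $x_n'$ are IID standard Gaussian vectors, independent of $(g_n)$. They are therefore independent of the fitted function $\varphi:=\mathbf q^\top\phi$ and of its values $\varphi(e^{(n)})$.

On an accepted block it follows that

$$\frac1{m\alpha_b}\sum_n\varphi(e^{(n)})x_n'=\beta_b\eta_b,$$

where $\eta_b\sim\mathcal N(0,I_L/L)$ is independent of the past and of $(g_n)$. If $\beta_b=0$ or the block is rejected, draw $\eta_b$ afresh. Substitution gives

$$z_b=\bar\theta_b+\beta_b\eta_b+r_b,\qquad\bar\theta_b:=\frac1{m\alpha_b}\sum_n\partial_0\varphi(e^{(n)})\,\theta_n^*, \tag{11}$$

$$r_b:=\sum_{j\le D}\frac{q_j}{m\alpha_b}\sum_n\big[(g_n-g_n')\phi_j(e^{(n)})-\|d_n\|\partial_0\phi_j(e^{(n)})\big]\hat d_n .$$

The bounds on the features give $\|\mathbf q\|\le D^{5/2}$ and $|\partial_0\varphi|\le D^4$. Since $\mathbf q^\top\mathbf C\mathbf q\le\alpha_b$,

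$$\beta_b^2\le L/(m\alpha_b)\le2D\ell. \tag{12}$$

The weights defining $\bar\theta_b$ sum to one, and their absolute sum is at most $D^5$. Hence $\|\bar\theta_b\|\le CD^5$. For a block inside a regime, (2) gives

$$\|\bar\theta_b-\theta^*_{bm}\|\le CD^5\ell^{-\chi}. \tag{13}$$

Each bracket in $r_b$ is centered, by Gaussian integration by parts, and has second moment $D^{O(1)}$. Brackets more than $2D$ apart are independent. So, for each $j$, the average over $n$ has second moment $D^{O(1)}/m$.

Let $\mathcal E_b$ be spanned by $\mathcal Z_{b-1}$, $\bar\theta_b$, $\eta_1,\dots,\eta_{b-1}$, and all the vectors $\theta^*_{am}$. It has dimension $O(\ell)$ and is independent of $\eta_b$. By Chebyshev's inequality, outside an event of probability $L^{-1/3+o(1)}$, acceptance implies

$$\|r_b\|+\big|\|\eta_b\|^2-1\big|+\|P_{\mathcal E_b}\eta_b\|\le L^{-1/3}. \tag{14}$$

On this event, compare $\hat\theta_{b+1}$ with $P_{\mathcal Z_b}\bar\theta_b$. Their components in $\mathcal Z_{b-1}$ differ by $O(L^{-1/4})$. Let $\bar\theta_b^\perp$ be the component of $\bar\theta_b$ orthogonal to $\mathcal Z_{b-1}$. By (11), (12), and (14),

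$$\langle z_b^\perp,\bar\theta_b\rangle=\|\bar\theta_b^\perp\|^2+O(L^{-1/4}),\qquad\|z_b^\perp\|^2=\|\bar\theta_b^\perp\|^2+\beta_b^2+O(L^{-1/4}).$$

Thus $\langle z_b^\perp,\bar\theta_b\rangle=(\|z_b^\perp\|^2-\beta_b^2)_++O(L^{-1/4})$. The two components along $z_b^\perp$ therefore differ by $O(L^{-1/4})/\|z_b^\perp\|$. If $\|z_b^\perp\|\le L^{-1/8}$, both components are $O(L^{-1/8})$. In all cases,

$$\|\hat\theta_{b+1}-P_{\mathcal Z_b}\bar\theta_b\|=O(L^{-1/8}).$$

This gives $\|\hat\theta_{b+1}\|\le D^6$, which also holds after a rejection. The induction is closed. A union bound over $O(\ell)$ blocks and (13) prove the theorem.

For the finite-precision version, define $\varphi$, $\eta_b$, and $\bar\theta_b$ from the unrounded block statistics. With overwhelming probability no input is clipped, and on the events above nothing else is clipped. Rounding changes $\alpha_b$, $\beta_b^2$, and $z_b$ by $O(1/L)$, which the error terms absorb. Acceptance still implies $\alpha_b\ge1/(2D)$, and $\alpha_b\ge2/D$ still implies acceptance. Nothing more about the threshold is needed here or below. ∎

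## Appendix C: Proof of Theorem 4

Condition on a trajectory satisfying the bounds in Assumptions 1(iii), and work on the event of Appendix B. Fix $s'>s$ and put

$$\varsigma:=(s'-s)/3,\qquad v:=v_{s'},\qquad\lambda(t'):=\mathcal F_{t'}(s'+v(t')),\qquad t_b:=bm/L.$$

Let $\lambda_-:=\min_{t'}\mathcal F_{t'}(s'+\bar K+1)>0$. Choose $\gamma\in(0,1)$ with $\bar K\gamma/(1-\gamma)<\varsigma$. The regime subscript is omitted below.

*Step 1: Typical blocks extract almost all the available information.* For each $w\in[0,\bar K+1]$, some $\varphi$ satisfies

$$J(\varphi,s+w)>(1-\gamma/2)\mathcal F(s+w+\varsigma/2).$$

Continuity of $J(\varphi,\cdot)$, monotonicity of $\mathcal F$, and compactness then give a finite family $\Phi$ with

$$\max_{\varphi\in\Phi}J(\varphi,s+w)\ge(1-\gamma/2)\mathcal F(s+w+\varsigma),\qquad0\le w\le\bar K+1.$$

Call a block *typical* if it lies inside a regime and, for all $\varphi\in\Phi$ and all such $w$,

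$$\Big|\frac1m\sum_n\mathbb E_\zeta(2\partial_0\varphi-\varphi^2)(o_{n+\cdot}+\sqrt w\zeta)-J(\varphi,s+w)\Big|\le\gamma\lambda_-/4 .$$

Here $o$ is the stationary noise process of that regime. The summands are bounded and uniformly Lipschitz in $\sqrt w$. By the ergodic theorem and stationarity, a block inside a regime is typical with probability tending to one, uniformly over such blocks.

Put $w_a:=\|\theta^*_{am}-\hat\theta_a\|^2$. By its definition,

$$\alpha_a=\max_{\mathbf q}\{2\mathbf q^\top\mathbf a-\mathbf q^\top\mathbf C\mathbf q-\|\mathbf q\|^2/D\}\ge\max_{\varphi\in\Phi}\frac1m\sum_n(2\partial_0\varphi-\varphi^2)(e^{(n)})-o(1).$$

Given the noise and the past, each average on the right has variance $O(1/m)$, by (10). Also $\|d_n\|=\sqrt{w_a}+o(1)$ throughout a block inside a regime. Hence, with probability tending to one, every typical block with $w_a\le\bar K+1$ satisfies

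$$\alpha_a\ge(1-\gamma)\mathcal F(s+w_a+\varsigma). \tag{15}$$

In particular, such a block is accepted.

*Step 2: Induction over blocks.* Call $a$ *good* if blocks $a-2$, $a-1$, and $a$ are typical and lie in one regime. The fraction of blocks that are not good tends to zero in probability. The claim is that, with probability tending to one, every block $b$ inside a regime satisfies

$$\operatorname{dist}^2(\theta^*_{bm},\mathcal Z_b)\le v(t_b)+\varsigma. \tag{16}$$

Assume (16) for earlier blocks, and let $a\le b$ be good. By Theorem 3, $\hat\theta_{a-1}$ is either zero or within $o(1)$ of a projection of $\theta^*_{(a-2)m}$. So $w_{a-1}\le\bar K+1$, and block $a-1$ is accepted.

Theorem 3 and (16) for block $a-1$ now give $w_a\le\bar K+1$, as well as

$$w_a\le v(t')+2\varsigma\qquad\text{for all }t'\in(t_{a-1},t_a]. \tag{17}$$

By (15), $\alpha_a\ge(1-\gamma)\lambda(t')$ on that interval.

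Let $c$ be the maximizer for $\mathcal V_{t_b}[\lambda]=v(t_b)$. For good $a\le b$, put $\pi_a:=\int_{t_{a-1}}^{t_a}\lambda c$, so that $|\pi_a|\le Cm/L$. By (11)–(14),

$$\Big\|\theta^*_{bm}-\sum_a\pi_az_a\Big\|^2=\Big\|\theta^*_{bm}-\sum_a\pi_a\theta^*_{am}\Big\|^2+\sum_a\pi_a^2\beta_a^2+o(1).$$

The first term on the right is $\|c\|_{\mathcal H}^2+o(1)$. This follows from convergence of the Gram kernel, (7), and the vanishing fraction of omitted blocks. For the second term, Cauchy–Schwarz and (12) give

$$\pi_a^2\beta_a^2\le(1-\gamma)^{-1}\int_{t_{a-1}}^{t_a}\lambda c^2 .$$

By (7), the total is at most $v(t_b)/(1-\gamma)+o(1)$, uniformly in $b$. This proves (16).

*Step 3: Conclusion.* The block containing $\lfloor tL\rfloor$ is good with probability tending to one. On that event, (17) gives $\mathrm{Dev}_L(t)\le v_{s'}(t)+2\varsigma+o(1)$. Let $s'\downarrow s$. ∎

## Appendix D: Proof of Theorem 6

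The proof bounds the Fisher information that each block can leave in memory. Lemma 9 shows that little past information forces a large posterior variance. Lemma 11 shows that a large posterior variance limits the information gained from the next block.

By conditioning on the seed, it suffices to treat deterministic filters with $B=o(L^2)$ bits. Fix $s'\in(0,s)$ and put

$$\varsigma:=(s-s')/4,\qquad\gamma:=\varsigma/(\bar K+1),\qquad v:=v_{s'},\qquad\lambda(t'):=\mathcal F_{t'}(s'+v(t')).$$

For small $\epsilon>0$, cut $(0,t]$ into intervals $(t_{b-1},t_b]$. Each lies inside a regime and has length between $\epsilon/2$ and $\epsilon$. These blocks are unrelated to those of Algorithm 1. Block $b$ has $k=k_b$ samples and input matrix $X=X_b\in\mathbb R^{k\times L}$. Let $M_b$ be the memory state at its end, and let $\lambda_b$ be the infimum of $\lambda$ on it.

Constants $C$ do not depend on $\epsilon$, $L$, or $b$. The symbol $\delta$ denotes any quantity that tends to zero, uniformly in $b$, when first $L\to\infty$ and then $\epsilon\to0$.

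Split $o_n=\tilde u_n+\nu_n$. Here $\tilde u$ is $u$ plus white Gaussian noise of variance $\varsigma$, and $\nu$ is independent white Gaussian noise of variance $s-\varsigma$. A subscript $[b]$ denotes restriction to block $b$. Let $\mathcal P_b$ consist of $M_1,\dots,M_b$ and $\tilde u_{[1]},\dots,\tilde u_{[b]}$. Define

$$\Delta_b:=\mathbb E\Big\{\frac{X_b^\top\nu_{[b]}}{s-\varsigma}\,\Big|\,\vartheta,\mathcal P_b\Big\},\qquad E_b:=\mathbb E\Big(\frac{\|\Delta_b\|^2}{kL}-(1+\gamma)\lambda_b\Big)_+ .$$

**Lemma 8.** Let $\theta:=\vartheta(t_b)$ and $\tau:=\epsilon^{1/10}$, and let $\mathcal P$ be any side information. There is a deterministic $j\le k/\tau^3$ with the following property. Let $\mathcal P'$ consist of $\mathcal P$ and $j$ fresh measurements $(\mathsf x_i,\mathsf y_i)$, where $\mathsf y_i=\langle\mathsf x_i,\theta\rangle+\tau\mathsf g_i$ and $\mathsf x_i,\mathsf g_i$ are standard Gaussian. Let $\mu$ and $\Gamma$ be the mean and covariance of $\theta$ given $\mathcal P'$, and let $V:=\operatorname{tr}\Gamma$. Then:

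**(i)** $\mathbb E\|\Gamma\|_F\to0$ and $\mathbb E\big|\|\theta-\mu\|^2-V\big|\to0$ as $L\to\infty$.

**(ii)** For a standard Gaussian $k\times L$ matrix $X$ independent of $(\theta,\mathcal P')$,

$$\mathbb E\,W_2^2\big(\mathrm{Law}(X\theta\mid X,\mathcal P'),\ \mathcal N(X\mu,VI_k)\big)\le\delta k .$$

*Proof:* Index the objects by the number $j$ of added measurements. The entropies $H_j:=h(\mathsf y_{j+1}\mid\mathsf x_{j+1},\mathcal P'_j)$ are nonincreasing. They lie in an interval of length $\frac12\ln(1+\bar K/\tau^2)\le C/\tau$. So the average of $H_j-H_{j+k}$ over $0\le j\le k/\tau^3$ is at most $C\tau^2$.

Linear estimation from one more measurement, followed by Cauchy–Schwarz, gives

$$\mathbb EV_j-\mathbb EV_{j+1}\ge\mathbb E\frac{\|\Gamma_j\mathsf x\|^2}{\mathsf x^\top\Gamma_j\mathsf x+\tau^2}\ge\frac{(\mathbb E\|\Gamma_j\mathsf x\|)^2}{\bar K+1}\ge\frac{(\mathbb E\|\Gamma_j\|_F)^2}{C}.$$

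The left side telescopes. Hence some $j$ in the range satisfies both $H_j-H_{j+k}\le C\tau^2$ and $(\mathbb E\|\Gamma_j\|_F)^2\le C/k$. Fix it.

Put $d:=\theta-\mu$. Then

$$\|d\|^2-V=\|\theta\|^2-\mathbb E\{\|\theta\|^2\mid\mathcal P'\}-2\langle\mu,d\rangle .$$

The variable $\|\theta\|^2$ concentrates, and $\mathbb E|\langle\mu,d\rangle|\le\mathbb E\{\|\mu\|\|\Gamma\|_F^{1/2}\}\to0$. This proves (i).

For a conditionally independent copy $d'$, one has $\mathbb E|\langle d,d'\rangle|\le\mathbb E\|\Gamma\|_F\to0$. Therefore, for each real $\omega$,

$$\mathbb E\big|\mathbb E\{e^{i\omega\langle\mathsf x,d\rangle}\mid\mathsf x,\mathcal P'\}-e^{-\omega^2V/2}\big|^2=\mathbb E\big\{e^{-\omega^2\|d-d'\|^2/2}-2e^{-\omega^2(\|d\|^2+V)/2}+e^{-\omega^2V}\big\}\to0 .$$

The expected fourth moments of the two laws being compared are bounded, and laws with a given fourth-moment bound form a $W_2$-compact set. It follows that $\mathbb EW_2^2(\mathrm{Law}(\langle\mathsf x,d\rangle\mid\mathsf x,\mathcal P'),\mathcal N(0,V))\to0$.

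By convexity, after convolution with $\mathcal N(0,\tau^2)$ the relative entropy of two laws is at most $W_2^2/(2\tau^2)$. Thus

$$\tfrac12\mathbb E\ln(2\pi e(V+\tau^2))-H_j\to0 .$$

By the chain rule, the expected relative entropy of $\mathrm{Law}(X\theta+\tau\mathsf g\mid X,\mathcal P')$ from $\mathcal N(X\mu,(V+\tau^2)I_k)$ is

$$\tfrac k2\mathbb E\ln(2\pi e(V+\tau^2))-\sum_{i<k}H_{j+i}\le Ck\tau^2+o(k).$$

Talagrand's inequality [24] states that $W_2^2(P,\mathcal N(a,wI))\le2w\,\mathrm{KL}(P\,\|\,\mathcal N(a,wI))$. Apply it on $\{V\le\bar K+1\}$. The complement contributes $o(k)$ to the expected squared distance, since $V\le\mathbb E\{\|\theta\|^2\mid\mathcal P'\}$ and $\|\theta\|^2$ concentrates. Removing the added noise from both laws changes $W_2$ by at most $2\tau\sqrt k$. This proves (ii). ∎

**Lemma 9.** Apply Lemma 8 with $\mathcal P=\mathcal P_{b'}$, where $b'\in\{b-1,b\}$. Then

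$$\mathbb E(v(t_b)-\varsigma-V)_+\le C\epsilon\sum_{a\le b'}E_a+\delta .$$

*Proof:* Let $c$ be the maximizer for $\mathcal V_{t_b}[\lambda]$. Translate $\vartheta(\cdot)$ by $c(\cdot)f$, with $f\in\mathbb R^L$, holding all inputs, outputs, and $\tilde u$ fixed. By the Cameron–Martin formula, the logarithmic gradient of the joint density at $f=0$ is

$$S_0+\sum_{n\le t_{b'}L}\frac{c(n/L)x_n\nu_n}{s-\varsigma}+\frac{c(t_b)}\tau\sum_{i\le j}\mathsf x_i\mathsf g_i .$$

Here $S_0\sim\mathcal N(0,L\|c\|_{\mathcal H}^2I_L)$ is a function of $\vartheta$. Let $S$ be the conditional expectation of this gradient given $(\vartheta,\mathcal P')$.

Gaussian integration by parts gives $\mathbb E\{\langle\theta-\mu,S\rangle\mid\mathcal P'\}=-Lc(t_b)$. Expanding $\|\theta-\mu+S/L\|^2\ge0$ and using (7) yields

$$V\ge2v(t_b)-\mathbb E\{\|S\|^2\mid\mathcal P'\}/L^2. \tag{18}$$

Given $(\vartheta,\mathcal P_a)$, the pair $(X_a,\nu_{[a]})$ is independent of the remaining variables in $\mathcal P'$. Consequently,

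$$S=S_0+\sum_{a\le b'}c(t_a)\Delta_a+S_1,\qquad\mathbb E\|S_1\|^2\le C(\epsilon^{2\chi}+\epsilon/\tau^5)L^2=\delta L^2 .$$

The term $S_1$ collects the added measurements and the variation of $c$ within blocks.

If $Z$ is a function of $(\vartheta,\mathcal P_{a-1})$, then Jensen's inequality and independence give $\mathbb E\langle Z,\Delta_a\rangle^2\le CL\,\mathbb E\|Z\|^2$. Also $\mathbb E\|\Delta_a\|^2\le Ck_aL$. So all cross terms among $S_0$ and the $\Delta_a$ are $O(L^{3/2})$ in $L^2$. Up to an error $\delta$ in $L^1$,

$$\|S\|^2/L^2=\|c\|_{\mathcal H}^2+\sum_{a\le b'}c(t_a)^2\|\Delta_a\|^2/L^2 .$$

By (7) and the definition of $E_a$, it follows that $\|S\|^2/L^2\le(1+\gamma)v(t_b)+Y$, where $Y\ge0$ and $\mathbb EY\le C\epsilon\sum_{a\le b'}E_a+\delta$. Insert this into (18) and use $\gamma v(t_b)\le\varsigma$. ∎

The next lemma is the only place where the number of bits is used.

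**Lemma 10.** Let $X$ be a standard Gaussian $k\times L$ matrix independent of $\mathcal P$, and let $\mathcal D$ contain $(X,\mathcal P)$. Let $M$ take at most $2^B$ values and be conditionally independent of $(\Xi,\psi)$ given $\mathcal D$, where $\psi\in\mathbb R^k$. Suppose that

$$\mathbb E\{\psi\mid\mathcal D\}=0,\qquad\mathbb E\|\psi\|^2\le Ck,\qquad\mathrm I(\Xi;\mathcal D\mid\mathcal P)\le Ck .$$

With $\Sigma:=\operatorname{Cov}(\psi\mid\mathcal D)$,

$$\mathbb E\big\|\mathbb E\{X^\top\psi\mid\Xi,M,\mathcal P\}\big\|\le C\Big(\epsilon L\,\mathbb E\|\Sigma\|_F^2+\frac{B+k}\epsilon+k^2\Big)^{1/2}.$$

*Proof:* The left side equals $\mathbb E\langle XF,\psi\rangle$ for a unit vector $F=F(\Xi,M,\mathcal P)$. Let $\Pi$ project onto the eigenspaces of $\Sigma$ with eigenvalue at most $1/\epsilon$. Then $\mathbb E\|(I-\Pi)\psi\|^2\le\epsilon\,\mathbb E\|\Sigma\|_F^2$. Since $\mathbb E\|X\|^2\le CL$, this part of $\psi$ accounts for the first term of the bound.

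Given $(\mathcal D,M)$, draw $R:=\lceil\epsilon k\rceil$ independent copies $(\Xi_l,\psi_l)$ of $(\Xi,\psi)$. With fresh $\mathsf g_l\sim\mathcal N(0,I_k)$, define

$$f_l:=\Pi\psi_l+\mathsf g_l,\qquad A:=\frac1R\sum_{l\le R}f_l\,F(\Xi_l,M,\mathcal P)^\top .$$

Then $\mathbb E\langle X,A\rangle=\mathbb E\langle XF,\Pi\psi\rangle$.

The conditional mean of $A$ has squared Frobenius norm at most $\|\Pi\Sigma\Pi\|\le1/\epsilon$, by Cauchy–Schwarz in each column. Its expected conditional variance is at most $Ck/R$. Hence $\mathbb E\|A\|_F^2\le C/\epsilon$.

The copies are conditionally independent given $\mathcal D$, and $\mathrm I(\mathcal D;f_1\mid\Xi_1,\mathcal P)\le\frac12\mathbb E\|\Pi\psi\|^2$. Therefore

$$\mathrm I(X;A)\le B+R\,\mathrm I(\mathcal D;\Xi_1,f_1\mid\mathcal P)\le B+CRk .$$

For a standard Gaussian $X$, one has $\mathbb E\|\mathbb E\{X\mid A\}\|_F^2\le2\,\mathrm I(X;A)$. Cauchy–Schwarz now gives $\mathbb E\langle X,A\rangle\le C((B+Rk)/\epsilon)^{1/2}$, as required. ∎

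**Lemma 11.** Apply Lemma 8 with $\mathcal P=\mathcal P_{b-1}$, and put $p_b:=\mathbb E(v(t_b)-\varsigma-V)_+$. Then $E_b\le Cp_b+\delta$.

*Proof.* *Step 1: Extracting a Gaussian component.* Let $v^-:=(v(t_b)-\varsigma)_+$, and let $y^*\in\mathbb R^k$ collect the noiseless outputs of the block. By the Hölder condition, $\mathbb E\|y^*-X\theta\|^2\le\delta k$.

Realize the coupling of Lemma 8(ii) with fresh randomness, and split its Gaussian vector into two independent parts. This gives

$$y^*=X\mu+\sqrt{(V-v^-)_+}\,\zeta'+\sqrt{v^-}\,\zeta+r,\qquad\mathbb E\|r\|^2\le(Cp_b+\delta)k .$$

Here $(\zeta,\zeta')$ is standard Gaussian and independent of $(X,\mathcal P')$. On $\{V<v^-\}$ the Gaussian vector is rescaled instead of split, at cost $(\sqrt{v^-}-\sqrt V)^2\le v^--V$ per coordinate.

Write $\nu_{[b]}=\sqrt\varsigma\,g+W(\rho_0)$, where $\rho_0:=s-2\varsigma$, the vector $g$ is standard Gaussian, and $W$ is a Brownian motion in $\mathbb R^k$. These two are independent of each other and of the variables above. Define

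$$\Omega:=y^*+\sqrt\varsigma\,g-\sqrt{v^-}\,\zeta,\qquad e^\rho:=\sqrt{v^-}\,\zeta+\tilde u_{[b]}+W(\rho),\qquad\mathcal A:=(X,\mathcal P,\Omega).$$

The observed outputs are $\Omega+e^{\rho_0}$.

Let $\tilde u_{<b}$ denote the earlier values of $\tilde u$. Given $\tilde u_{<b}$, the vector $\tilde u_{[b]}$ is independent of $(X,\mathcal P',\zeta,\zeta')$. Since $\zeta$ is independent of $\tilde u_{<b}$, it is also independent of $\tilde u_{[b]}$. Moreover, $\mathcal A$ is a function of $(X,\mathcal P',\zeta')$ and $r+\sqrt\varsigma g$. The chain rule and the Gaussian-channel bound give

$$\mathrm I(e^0;\mathcal A)\le\mathrm I(\tilde u_{[b]};\tilde u_{<b})+\frac{\mathbb E\|r\|^2}{2\varsigma}\le(Cp_b+\delta)k. \tag{19}$$

To justify the last inequality, let $h_n$ be the entropy of $n$ consecutive values of $\tilde u$ in this regime. The logarithmic moment gives $h_1<\infty$, and the Gaussian component gives $h_n\ge-Cn$. By subadditivity, $h_n/n$ has a finite limit. Since regimes are independent, $\mathrm I(\tilde u_{[b]};\tilde u_{<b})=h_k+h_n-h_{n+k}$ for some $n\le TL$, and this is $o(L)$.

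*Step 2: Decomposing the score.* For $\rho\in[\rho_0-\varsigma,\rho_0]$, put $\mathcal D:=(\mathcal A,e^\rho)$ and

$$\psi_0:=\mathbb E\{W(\rho)/\rho\mid e^\rho\},\qquad\psi_1:=\mathbb E\{W(\rho)/\rho\mid\mathcal D\}-\psi_0,\qquad\psi_2:=W(\rho)/\rho-\psi_0-\psi_1 .$$

Each $\|\psi_i\|/\sqrt k$ has bounded moments of every order. The filter depends on $(g,W)$ only through $\nu_{[b]}$, and $\mathbb E\{W(\rho)/\rho\mid\nu_{[b]}\}=\nu_{[b]}/(s-\varsigma)$. So, for every such $\rho$,

$$\Delta_b=\Delta^0+\Delta^1+\Delta^2,\qquad\Delta^i:=\mathbb E\{X^\top\psi_i\mid\vartheta,\mathcal P_b\}.$$

It follows that

$$E_b\le(1+\gamma)\,\mathbb E\Big(\frac{\|\Delta^0\|^2}{kL}-\lambda_b\Big)_++\frac{C}{kL}\,\mathbb E\{\|\Delta^1\|^2+\|\Delta^2\|^2\}. \tag{20}$$

Each term will be bounded after averaging over $\rho$. Two standard identities are needed, namely de Bruijn's identity [22] and the covariance identity [21, (11)]:

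$$\frac{d}{d\rho}h(e^\rho\mid\mathcal A)=\tfrac12\mathbb E\|\psi_0+\psi_1\|^2,\qquad\frac d{d\rho}\mathbb E\operatorname{tr}\operatorname{Cov}(e^0\mid\mathcal D)=\rho^2\,\mathbb E\|\operatorname{Cov}(\psi_2\mid\mathcal D)\|_F^2. \tag{21}$$

The first also holds without $\mathcal A$ and $\psi_1$. The entropies are finite by the logarithmic moment. No further moment of $u$ is required: apply the usual statements conditionally on a noisier observation $e^{\rho'}$, given which $e^0$ has moments of all orders.

*Step 3: The term $\Delta^0$.* The vector $e^\rho$ has the law of $k$ consecutive values of $e=u+\sqrt w\,\bar\zeta$, where $\bar\zeta$ is standard white Gaussian noise and

$$w:=v^-+\varsigma+\rho\ge s'+v(t_b)+\varsigma .$$

For small $\epsilon$, uniform continuity of $v$ gives $\mathcal F(w)\le\lambda_b$.

The entries of $\psi_0$ are $\mathbb E\{\bar\zeta_n\mid e_1,\dots,e_k\}/\sqrt w$. By martingale convergence, conditioning instead on the whole process changes this vector by $o(\sqrt k)$ in $L^2$. The ergodic theorem then gives $\|\psi_0\|^2/k\to\mathcal F(w)$ in $L^1$.

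Recall that $\mathbb P\{\|X\|>\sqrt L+\sqrt k+a\}\le e^{-a^2/2}$. Since $\|\Delta^0\|^2\le\mathbb E\{\|X\|^2\|\psi_0\|^2\mid\vartheta,\mathcal P_b\}$, the first term of (20) has limit superior at most $C\sqrt\epsilon$ for each $\rho$. It is uniformly bounded, so its average over $\rho$ is $\delta$.

*Step 4: The term $\Delta^1$.* The vectors $\psi_0$ and $\psi_1$ are orthogonal in $L^2$. Subtracting the two versions of de Bruijn's identity gives

$$\int_{\rho_0-\varsigma}^{\rho_0}\mathbb E\|\psi_1\|^2d\rho=2\big[\mathrm I(e^{\rho_0-\varsigma};\mathcal A)-\mathrm I(e^{\rho_0};\mathcal A)\big]\le2\,\mathrm I(e^0;\mathcal A).$$

The tail bound on $\|X\|$ gives $\mathbb E\|\Delta^1\|^2\le9L\,\mathbb E\|\psi_1\|^2+o(1)$. By (19), this term contributes at most $Cp_b+\delta$ to the average of (20).

*Step 5: The term $\Delta^2$.* Apply Lemma 10 with $\Xi=(\vartheta,\tilde u_{[b]})$, $M=M_b$, and $\psi=\psi_2$. Its hypotheses are checked as follows.

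The state $M_b$ is a function of $\mathcal D$ and the independent increment $W(\rho_0)-W(\rho)$. This gives the required conditional independence. The matrix $X$ is independent of $(\Xi,\mathcal P)$. Given $(\Xi,X,\mathcal P,\zeta)$, the pair $(\Omega,e^\rho)$ is a translate of $(\sqrt\varsigma g,W(\rho))$. Hence

$$\mathrm I(\Xi;\mathcal D\mid\mathcal P)\le h(\Omega)+h(e^\rho)-h(\sqrt\varsigma g)-h(W(\rho))\le Ck .$$

Since $\mathbb E\operatorname{tr}\operatorname{Cov}(e^0\mid\mathcal D)\le\rho k$, the second identity in (21) bounds the average of $\mathbb E\|\Sigma\|_F^2$ over $\rho$ by $Ck$. Lemma 10 and $B=o(L^2)$ then show that the average of $\mathbb E\|\Delta^2\|/\sqrt{kL}$ is at most $C\sqrt\epsilon+o(1)$.

The fourth moment of $\|\Delta^2\|/\sqrt{kL}$ is bounded. By Hölder's inequality, the average of $\mathbb E\|\Delta^2\|^2/(kL)$ is therefore $\delta$. Inserting Steps 3–5 into (20) proves the lemma. ∎

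*Completion of the proof.* Lemmas 9 and 11 give

$$E_b\le C\epsilon\sum_{a<b}E_a+\delta .$$

There are at most $2T/\epsilon$ blocks, so the discrete Gronwall inequality gives $\max_bE_b\le\delta$.

Apply Lemmas 8 and 9 to the last block with $b'=b$. Then $\theta=\vartheta(t)$ and $\mathbb E(v(t)-\varsigma-V)_+\le\delta$. The filter's estimate $\theta_{\lfloor tL\rfloor}$ is a function of $\mathcal P'$. Let $f$ be a $\mathcal P'$-measurable unit vector parallel to $\theta_{\lfloor tL\rfloor}-\mu$. Then

$$\|\theta-\theta_{\lfloor tL\rfloor}\|^2\ge\|\theta-\mu\|^2-\langle\theta-\mu,f\rangle^2 .$$

By Lemma 8(i), the right side is $V+o(1)$ in $L^1$. Also $\|\theta^*_{\lfloor tL\rfloor}-\theta\|\to0$ in probability. Markov's inequality yields

$$\mathbb P\{\mathrm{Dev}_L(t)<v_{s'}(t)-3\varsigma\}\le\delta .$$

The left side does not depend on $\epsilon$, so it tends to zero as $L\to\infty$. Letting $s'\uparrow s$ proves Theorem 6. ∎
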